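# Conditional gradient methods with the sharp constant π²/16: smooth convex problems in Hilbert space with a prescribed number of steps

Claude

*Autonomous unpublished manuscript*

## Introduction

On many convex sets it is much easier to minimize a linear functional than to find a projection. The conditional gradient method of Frank and Wolfe [1] exploits this by reducing a smooth convex problem to a sequence of linear ones. Levitin and Polyak [2, Theorem 6.1] proved that its error after $N$ steps is at most $c/N$, and noted that the order cannot be improved. We ask what accuracy the best possible method can guarantee with $N$ linear minimizations.

Let $M$ be the Lipschitz constant of the gradient and $D$ the diameter of the set. The standard upper bound is $2MD^2/(N+2)$ [3], and the standard lower bound is asymptotically $MD^2/(4N)$ [3, 4]. Computations in [5], for $N\le100$, indicate that the upper bound is pessimistic by a factor between two and three. The closest result known to us is [6], where methods that do not depend on $N$ reach a leading constant arbitrarily close to $1$ in the Euclidean case. This places the best constant between $1/4$ and $1$. Lan and Zhou [7] showed that accuracy $\varepsilon$ needs only $O(\sqrt{MD^2/\varepsilon})$ gradients, but their bound on the number of linear minimizations has a larger constant.

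We show that the best constant is $\pi^2/16=0.6168\ldots$. We assume throughout that the space is Hilbert, that $f$ is convex with $M$-Lipschitz gradient on the whole space, and that $M$ and $N$ are given in advance. The results are as follows.

1. An explicit method with $N\ge3$ gradients and $N$ linear minimizations has error at most
$$\frac{\pi^2}{16}\,\frac{MD^2}{N-2}.$$
In dimension at least $2N+1$, no deterministic method with $N$ linear minimizations and a feasible output can guarantee less than $\pi^2MD^2/(16(N+1))$, even if it knows $f$ completely (Theorems 3.1 and 5.1).
2. With only $J\ge3$ gradients, where $J$ divides $N$, the error is at most $MD^2\big(\pi/(4\sqrt N)+4/J\big)^2$. The sharp constant is thus retained whenever $J/\sqrt N\to\infty$ (Theorem 3.1).
3. If the size of the set is measured from the starting point, we obtain, in the same model, a method that is exactly optimal for every $N$ (Theorems 4.1 and 5.1).
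4. In high dimension the method of [2] has worst-case leading constant at least $1$. The improvement therefore cannot come from a finer analysis of that method (Theorem 6.1).

The analogous exact problem without constraints was solved by Kim and Fessler [8] and Drori [9]. Conditional gradient methods are dual to subgradient methods [10]. In the latter setting, Zhu, Zhang and Xia [11] found the related constant $\pi^2/8$ for the best convex combination of projected subgradient iterates on strongly convex functions. We do not use these results.

Our setting is narrower than that of [2], where the space is reflexive and smoothness is needed only on the set. We make no claim about other norms, randomized methods, or methods independent of $N$.

## 1. Statement of the problem and auxiliary facts

Let $Q$ be a bounded closed convex set in a real Hilbert space $E$, and let $x^0\in Q$. The functional $f$ is convex on $E$, and $f'$ is $M$-Lipschitz on $E$. We write $x^*$ for a minimum point of $f$ on $Q$ and put $f^*=f(x^*)$. We consider two classes of problems: those with $\operatorname{diam}Q\le D$, and those with $\|x-x^0\|\le R$ for all $x\in Q$.

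An *$N$-step method* is a deterministic rule that is given $x^0$, $M$ and $D$ (or $R$), and has unrestricted access to $f$. It learns about $Q$ only through $N$ linear minimizations: it names $p\in E$ and receives some minimum point of $(p,\cdot)$ on $Q$. Its output $\hat x$ must always lie in $Q$. Its *worst-case error* is the supremum of $f(\hat x)-f^*$ over the class and over all admissible answers.

The first lemma is a form of Moreau's representation of smooth convex functionals [12].

**Lemma 1.1**

Let $M=1$ and $n(x)=x-f'(x)$. There is a convex $h:E\to(-\infty,+\infty]$ such that $h(n(x))=f(x)-\frac12\|f'(x)\|^2$ and, for all $x,n\in E$,
$$h(n(x))-h(n)\le(f'(x),n(x)-n),\qquad f(x)\le h(n)+\tfrac12\|x-n\|^2. \tag{1.1}$$

*Proof.* Put
$$h(n)=\sup_x\big[f(x)-\tfrac12\|f'(x)\|^2+(f'(x),n-n(x))\big].$$
We use the inequality [13, Theorem 2.1.5]
$$f(y)\ge f(x)+(f'(x),y-x)+\tfrac12\|f'(y)-f'(x)\|^2.$$
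It says exactly that for $n=n(y)$ the supremum is attained at $x=y$. This gives the value of $h(n(x))$ and the first inequality. That inequality in turn gives $h(n)+\frac12\|x-n\|^2\ge f(x)+\frac12\|n-n(x)\|^2$. ∎

The second lemma converts norms into mutual distances, and is what brings the diameter into our estimates. Let $\rho_0=0$ and $0\le\chi_i\le\min\{\rho_{i-1},\rho_i\}$ for $i=1,\dots,I$. The *running means* of $z^1,\dots,z^I$ are defined by
$$\rho_ic^i=\chi_ic^{i-1}+(\rho_i-\chi_i)z^i,$$
with $c^i=z^i$ if $\rho_i=0$. The choice of $c^0$ is immaterial. Each $c^i=\sum_{l\le i}\lambda_{il}z^l$ is a convex combination whose weights do not depend on the $z^l$.

**Lemma 1.2**

With $\mu_i=\rho_{i-1}-\chi_i\ge0$,
$$\sum_{i=1}^I\Big[(\rho_{i-1}+\rho_i-2\chi_i)\|z^i\|^2-2\mu_i(c^{i-1},z^i)\Big]
=\sum_{i=1}^I\mu_i\sum_{l<i}\lambda_{i-1,l}\|z^i-z^l\|^2+\rho_I\sum_l\lambda_{Il}\|z^l\|^2.$$
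In particular, the left side is non-negative.

*Proof.* The numbers $\sigma_i=\sum_l\lambda_{il}\|z^l\|^2$ are the running means of the $\|z^i\|^2$. The $i$-th term on the left exceeds the $i$-th term of the first sum on the right by
$$(\rho_i-\chi_i)\|z^i\|^2-\mu_i\sigma_{i-1}=\rho_i\sigma_i-\rho_{i-1}\sigma_{i-1}.$$
These differences add up to $\rho_I\sigma_I$. ∎

## 2. A family of conditional gradient methods

Let $N=Jm$. A method of our family consists of $J$ blocks, each with one gradient evaluation followed by $m$ linear minimizations.

Its coefficients come from numbers $K_1,\dots,K_J$ and two broken lines in $\mathbb R^3$ that start at $e=(1,0,0)$:
$$P_{-1}=e,\ P_0,\dots,P_N;\qquad G_0=e,\ G_1,\dots,G_J.$$
The scalar product and norm in $\mathbb R^3$ are written $P\cdot G$ and $|P|$. Put
$$u_k=P_k-P_{k-1},\qquad w_k=-e\cdot u_k,\qquad \mu_k=-P_{k-1}\cdot u_k,$$
$$v_i=G_i-G_{i-1},\qquad a_i=-e\cdot v_i,\qquad A_i=a_1+\dots+a_i,\qquad \kappa_i=K_i+G_{i-1}\cdot v_i.$$
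We call the data *admissible* if the following hold for $1\le k\le N$ and $1\le i\le J$:

(a) $e\cdot P_0=1$, $e\cdot P_N=0$, $w_k>0$, $a_i>0$ and $A_J\le1$;

(b) $G_i\cdot P_l=1$ whenever $(i-1)m\le l\le im$;

(c) $1\le P_{k-1}\cdot P_k\le\min\{|P_{k-1}|^2,|P_k|^2\}$;

(d) $a_i^2/A_i\le K_i\le a_i$ and $\max\{|G_{i-1}|^2,|G_i|^2\}\le G_{i-1}\cdot G_i+K_i\le1$.

By (a), we have $w_0=\mu_0=0$ and $\sum w_k=1$, and (c) also holds for $k=0$. For $i=1$, condition (d) says that $K_1=a_1$ and $|G_1|\le1$. Hence $\kappa_1=0$.

The method generates points $y^0=x^0,y^1,\dots,y^N$ of $Q$ and auxiliary vectors $\nu^1,\dots,\nu^J$. Conditions (c) and (d) allow us to form two sequences of running means:

- $c^k=\sum_l\lambda_{kl}y^l$, the means of the $y^k$, with $\rho_k=|P_k|^2-1$ and $\chi_k=P_{k-1}\cdot P_k-1$ (the numbering starts one place earlier than in Lemma 1.2);
- $d^i$, the means of the $\nu^i$, with $\rho_i=1-|G_i|^2$ and $\chi_i=1-G_{i-1}\cdot G_i-K_i$.

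The method also stores a triple $Z=(Z_1,Z_2,Z_3)\in E^3$. For $u=(u_{(1)},u_{(2)},u_{(3)})$ we write $Z[u]=\sum_ju_{(j)}Z_j$ and $y\otimes u=(u_{(1)}y,u_{(2)}y,u_{(3)}y)$. Initially $Z=y^0\otimes u_0$ and $\bar n^0=d^0=0$. The last two values have no effect.

Block $i$ begins with the *gradient step*
$$\begin{gathered}
\xi^i=\frac{Z[v_i]+\kappa_id^{i-1}+(a_i-K_i)\bar n^{i-1}}{a_i},\qquad g^i=\frac{f'(\xi^i)}M,\qquad n^i=\xi^i-g^i,\\
\nu^i=\bar n^{i-1}+\frac{a_i}{K_i}(n^i-\bar n^{i-1}),\qquad \bar n^i=\frac{A_{i-1}\bar n^{i-1}+a_i\nu^i}{A_i},\qquad Z:=Z-\nu^i\otimes v_i.
\end{gathered}\tag{2.1}$$
It continues with the *linear steps*, for $k=(i-1)m+1,\dots,im$:
$$p^k=\frac{Z[u_k]+\mu_kc^{k-1}}{w_k},\qquad y^k\in\arg\min_{y\in Q}(p^k,y),\qquad Z:=Z+y^k\otimes u_k. \tag{2.2}$$
The output is $\hat x=\sum_{k=1}^Nw_ky^k\in Q$. The passage from $n^i$ to $\nu^i$ is an extrapolation of the kind used in Nesterov's accelerated methods [13].

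**Theorem 2.1**

Under the assumptions of Section 1, method (2.1), (2.2) with admissible data satisfies $f(\hat x)-f^*\le\frac12M\Lambda$, where
$$\Lambda=\sum_{k=1}^N\mu_k\sum_{l<k}\lambda_{k-1,l}\|y^k-y^l\|^2+(|P_N|^2-1)\sum_l\lambda_{Nl}\|y^l-x^*\|^2.$$
In particular, if $\operatorname{diam}Q\le D$, then
$$f(\hat x)-f^*\le\frac{MD^2}2\Big(\sum_{k=1}^N\mu_k+|P_N|^2-1\Big). \tag{2.3}$$

*Proof.* Dividing $f$ by $M$, we may assume $M=1$. Put $g^*=f'(x^*)$ and $n^*=x^*-g^*$. A tilde denotes subtraction of $x^*$ from $y^k,c^k$, of $n^*$ from $\nu^i,d^i$, and of $g^*$ from $g^i,p^k$. Let $\tilde Z$ be formed from $\tilde y^k,\tilde\nu^i$ in the same way as $Z$ is formed from $y^k,\nu^i$. If $P$ and $G$ are the latest vertices reached, then
$$Z=\tilde Z+x^*\otimes(P-e)-n^*\otimes(G-e).$$

We first express the steps in these variables. From (2.1),
$$a_ig^i=Z[v_i]+\kappa_id^{i-1}-K_i\nu^i,$$
where $Z$ is taken before the step. At that moment $P=P_{(i-1)m}$ and $G=G_{i-1}$, and $P\cdot v_i=0$ by (a) and (b). Thus
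$$Z[v_i]=\tilde Z[v_i]+a_ig^*-(\kappa_i-K_i)n^*.$$
Before linear step $k$ we have $P=P_{k-1}$, and $G\cdot u_k=0$ by (b). Thus
$$Z[u_k]=\tilde Z[u_k]+w_kg^*-\mu_kx^*.$$
It follows that
$$\tilde Z[v_i]=a_i\tilde g^i-\kappa_i\tilde d^{i-1}+K_i\tilde\nu^i,\qquad \tilde Z[u_k]=w_k\tilde p^k-\mu_k\tilde c^{k-1}. \tag{2.4}$$

Next we follow $\|\tilde Z\|^2=\sum_j\|\tilde Z_j\|^2$, which initially equals $|u_0|^2\|\tilde y^0\|^2$. By (2.4), a gradient step changes it by
$$-2a_i(\tilde g^i,\tilde\nu^i)-\Big[(2K_i-|v_i|^2)\|\tilde\nu^i\|^2-2\kappa_i(\tilde d^{i-1},\tilde\nu^i)\Big],$$
and a linear step changes it by
$$2w_k(\tilde p^k,\tilde y^k)+\Big[|u_k|^2\|\tilde y^k\|^2-2\mu_k(\tilde c^{k-1},\tilde y^k)\Big].$$
The square brackets are exactly the terms of Lemma 1.2 for our two sequences of means. Those of the first kind have a non-negative sum. Those of the second kind, together with the initial value, sum to $\Lambda$. At the end of the process, therefore,
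$$\tfrac12\|\tilde Z\|^2+\sum_ia_i(\tilde g^i,\tilde\nu^i)\le\sum_kw_k(\tilde p^k,\tilde y^k)+\tfrac12\Lambda. \tag{2.5}$$

We now relate the left side of (2.5) to $f(\hat x)$. The functional $H(n)=h(n)-h(n^*)-(g^*,n-n^*)$ is convex and vanishes at $n^*$. By Lemma 1.1,
$$H(n^i)-H(n)\le(\tilde g^i,n^i-n), \tag{2.6}$$
$$f(x)-f^*-(g^*,x-x^*)\le H(n)+\tfrac12\|x-n-g^*\|^2. \tag{2.7}$$
Put $\ell_i=a_i^2/K_i$, so that $a_i\le\ell_i\le A_i$ by (d). From (2.1),
$$A_i\bar n^i=(A_i-\ell_i)\bar n^{i-1}+\ell_in^i,\qquad a_i\tilde\nu^i=(\ell_i-a_i)(n^i-\bar n^{i-1})+a_i(n^i-n^*).$$
We apply convexity, and then (2.6) with $n=\bar n^{i-1}$ and $n=n^*$:
$$\begin{aligned}
A_iH(\bar n^i)&\le A_{i-1}H(\bar n^{i-1})+(\ell_i-a_i)\big[H(n^i)-H(\bar n^{i-1})\big]+a_iH(n^i)\\
&\le A_{i-1}H(\bar n^{i-1})+a_i(\tilde g^i,\tilde\nu^i).
\end{aligned}$$
For $i=1$ the terms containing $\bar n^0$ are absent, so all values are finite by induction.

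Let $n=A_J\bar n^J+(1-A_J)n^*=n^*+\sum a_i\tilde\nu^i$. Then
$$H(n)\le\sum_ia_i(\tilde g^i,\tilde\nu^i),\qquad \hat x-n-g^*=\sum_kw_k\tilde y^k-\sum_ia_i\tilde\nu^i=-\tilde Z_1.$$
Substituting in (2.7) and using (2.5), we obtain
$$f(\hat x)-f^*\le\sum_kw_k(p^k,y^k-x^*)+\tfrac12\Lambda.$$
Each term of the sum is non-positive by the choice of $y^k$. ∎

*Note.* If $y^k\in Q$ minimizes $(p^k,\cdot)$ only to within $\varepsilon_k$, the same proof applies, and the bound increases by $M\sum w_k\varepsilon_k$.

## 3. Estimates in terms of the diameter

If all the $P_k$, $k\ge0$, have the same length, then $\mu_k=\frac12|u_k|^2$ for $k\ge1$. Estimate (2.3) thus suggests following a quarter of the unit circle in $N$ equal steps, which would give $\frac14MD^2N(\pi/2N)^2$. To satisfy (b)–(d), we place the first broken line slightly outside the unit sphere and the second slightly inside it.

**Theorem 3.1**

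Let the assumptions of Section 1 hold, with $\operatorname{diam}Q\le D$. There are admissible data, depending only on $N$ and $J$, with the following properties:

(1) if $J=N\ge3$, then
$$f(\hat x)-f^*\le\frac{\pi^2MD^2}{16(N-2)};$$

(2) if $J\ge3$ and $J$ divides $N$, then
$$f(\hat x)-f^*\le MD^2\Big(\frac\pi{4\sqrt N}+\frac4J\Big)^2.$$

*Proof.* Take $\alpha$ with $3\pi/(4J+6)\le\alpha<\pi/2$, and put $\Delta=(\pi/2-\alpha)/J$. Then $\alpha\ge3\Delta/2$. Let
$$\varphi_i=\alpha+i\Delta,\qquad\theta_i=\varphi_i-\frac\Delta2,\qquad r=\frac{\cos\alpha}{\cos(\Delta/2)}<1,\qquad\eta=\frac{\sin\alpha}3,$$
and define
$$P_{im}=\sec\alpha\,(\cos\varphi_i,\sin\varphi_i,0)\quad(0\le i\le J),\qquad G_i=(r\cos\theta_i,r\sin\theta_i,\eta)\quad(1\le i\le J).$$
Both $P_{(i-1)m}$ and $P_{im}$ lie on the circle $\{P:|P|=\sec\alpha,\ G_i\cdot P=1\}$. We choose the intermediate $P_k$ to divide the shorter arc between them into $m$ equal parts. Finally, put $K_1=a_1$ and $K_i=8r^2\sin^2(\Delta/2)$ for $i\ge2$.

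Condition (b) holds by construction. Condition (c) holds because the $P_k$ have equal lengths and $P_{k-1}\cdot P_k\ge\sec^2\alpha\cos\Delta\ge1$.

We check (d). Since $\tan\alpha\ge3\tan(\Delta/2)$,
$$|G_i|^2=r^2+\eta^2\le r^2\Big(1+6\sin^2\frac\Delta2\Big)+\eta^2=\cos^2\alpha\Big(1+7\tan^2\frac\Delta2\Big)+\frac{\sin^2\alpha}9\le1.$$
This settles $i=1$. For $i\ge2$, the middle expression equals $G_{i-1}\cdot G_i+K_i$, which gives the second part of (d). Also, for $i\ge2$,
$$a_i=2r\sin\frac\Delta2\sin\varphi_{i-1},\qquad A_i=1-r\cos\theta_i\ge1-\cos\varphi_{i-1}\ge\tfrac12\sin^2\varphi_{i-1},$$
so $a_i^2/A_i\le K_i$. Further,
$$r\le\frac{\cos(3\Delta/2)}{\cos(\Delta/2)}=2\cos\Delta-1\le\cos\Delta\cos\frac\Delta2.$$
Hence $4r\sin(\Delta/2)\le\sin2\Delta\le\sin\varphi_{i-1}$, that is, $K_i\le a_i$.

In (a), only the inequality $w_k>0$ is not immediate. The vectors
$$t=(-\sin\theta_i,\cos\theta_i,0),\qquad s=\frac{(\eta\cos\theta_i,\eta\sin\theta_i,-r)}{|G_i|},\qquad\frac{G_i}{|G_i|}$$
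are orthonormal. The ends of the $i$-th arc satisfy $P\cdot t=\pm\tan(\Delta/2)/r$ and $P\cdot s=\eta/(r|G_i|)$. The arc is therefore
$$P(\omega)=\frac{G_i}{|G_i|^2}+\sigma(s\cos\omega+t\sin\omega),\qquad|\omega|\le\omega_0<\frac\pi2,$$
where
$$\sigma\sin\omega_0=\sec\alpha\sin\frac\Delta2,\qquad\tan\omega_0=\frac{|G_i|}\eta\tan\frac\Delta2.$$
Since $\Delta/2<\theta_i<\pi/2$,
$$e\cdot P'(\omega)\le-\sigma\cos\omega\cos\theta_i\Big(\tan\theta_i-\tan\frac\Delta2\Big)<0.$$
Thus $w_k>0$, and the data are admissible. Estimate (2.3) becomes
$$\frac{f(\hat x)-f^*}{MD^2}\le\frac12\tan^2\alpha+\frac14\sum_{k=1}^N|u_k|^2. \tag{3.1}$$

To prove (1), take $m=1$, $\Delta=\pi/(2N+3)$ and $\alpha=3\Delta/2$. Then $|u_k|\le\Delta\sec\alpha$ and $\cos^2\alpha\ge1-\alpha^2$. The right side of (3.1) is at most
$$\frac{\Delta^2(N+9/2)}{4(1-9\Delta^2/4)}=\frac{\pi^2}{16}\cdot\frac{N+9/2}{(N+3/2)^2-9\pi^2/16}\le\frac{\pi^2}{16(N-2)}.$$

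To prove (2), define $\alpha$ by
$$\tan^2\alpha=\tau=\frac9{J^2}+\frac3{J\sqrt N}.$$
The inequality $\tan x\le4x/\pi$ on $[0,\pi/4]$ gives $\tan\frac{3\pi}{4J+6}<3/J$, so this $\alpha$ is allowed. It also gives $\tan(\Delta/2)\le1/J$, and hence
$$\sec^2\omega_0\le1+\frac{9(1+\tau)}{\tau J^2}.$$
Each arc has length $2\sigma\omega_0\le2\sigma\tan\omega_0\le\Delta\sec\alpha\sec\omega_0$. Therefore $|u_k|\le\frac\pi{2N}\sec\alpha\sec\omega_0$, and the right side of (3.1) is at most
$$\frac\tau2+\frac{\pi^2}{16N}\Big(1+\tau+\frac9{\tau J^2}+\frac{18}{J^2}+\frac{9\tau}{J^2}\Big).$$
We have $\pi^2/(16N)\le0.21$, $9/J^2\le1$ and $9/(\tau J^2)\le3\sqrt N/J$. The last expression is therefore at most
$$\frac{\pi^2}{16N}+0.92\,\tau+\frac{3.8}{J^2}+\frac{1.86}{J\sqrt N}\le\frac{\pi^2}{16N}+\frac5{J\sqrt N}+\frac{13}{J^2}\le\Big(\frac\pi{4\sqrt N}+\frac4J\Big)^2.\qquad∎$$

*Note.* Let $0<\vartheta<1$ and $0<\varepsilon\le MD^2$. By (2), accuracy $\varepsilon$ is reached with
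$$J=\Big\lceil\frac4\vartheta\sqrt{\frac{MD^2}\varepsilon}\Big\rceil\ \text{ gradients and at most }\ \frac{\pi^2MD^2}{16(1-\vartheta)^2\varepsilon}+J\ \text{ linear minimizations.}$$
In high dimension this order of the number of gradients is necessary even when $Q$ is a ball [14].

## 4. An estimate in terms of the starting point

Let $\delta_N$ be the root in $(0,\pi/(2N))$ of
$$\sin N\delta=\cos^N\delta. \tag{4.1}$$
The root exists and is unique, since the left side increases from $0$ to $1$ while the right side decreases from $1$.

**Theorem 4.1**

Let the assumptions of Section 1 hold, with $\|x-x^0\|\le R$ on $Q$. For every $N\ge1$ there are admissible data with $J=N$, depending only on $N$, such that
$$f(\hat x)-f^*\le\tfrac12MR^2\cot^2(N\delta_N).$$

*Proof.* Write $\delta=\delta_N$ and $\psi_k=(N-k)\delta$. Put
$$P_k=\sec^{N-k}\delta\,(\sin\psi_k,\cos\psi_k,0)\quad(0\le k\le N),\qquad G_k=\frac{P_k}{|P_k|^2}\quad(1\le k\le N).$$
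Take $K_1=a_1$ and $K_k=\max\{|v_k|^2,a_k^2/A_k\}$ for $k\ge2$.

For $k\ge1$ we have $P_{k-1}\cdot P_k=|P_k|^2\ge1$, which gives (b) and (c). Moreover,
$$u_k=|P_k|\tan\delta\,(-\cos\psi_k,\sin\psi_k,0)\quad(k\ge1),$$
$$v_k=|G_k|\sin\delta\,(-\cos\psi_{k-1},\sin\psi_{k-1},0)\quad(k\ge2).$$
Together with (4.1) and $a_1=1-|G_1|\sin\psi_1>0$, this gives (a).

Condition (d) holds for $k=1$ because $|G_1|\le1$. For $k\ge2$ we have $v_k\perp G_{k-1}$, so (d) reduces to
$$\max\{|v_k|^2,\ a_k^2/A_k\}\le\min\{a_k,\ 1-|G_{k-1}|^2\}.$$
Of these four inequalities, $a_k^2/A_k\le a_k$ and $|v_k|^2=|G_k|^2-|G_{k-1}|^2\le1-|G_{k-1}|^2$ are immediate. The inequality $|v_k|^2\le a_k$ follows from $\cos\psi_{k-1}\ge\sin\delta$.

It remains to show that $a_k^2/A_k\le1-|G_{k-1}|^2$. For $k=N$ we have $A_N=1$ and $a_N^2\le\sin^2\delta=1-|G_{N-1}|^2$. For $k<N$ we have $\cos^2\psi_{k-1}\le2(1-\sin\psi_k)\le2A_k$ and $|G_k|\le\cos\delta$. Hence
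$$a_k^2/A_k\le2\cos^2\delta\sin^2\delta\le1-\cos^4\delta\le1-|G_{k-1}|^2.$$

The data are thus admissible. For the means of the $y^k$ we have $\chi_k=\rho_k>0$ when $1\le k<N$, so $c^k=y^0$ for all $k<N$. Since $|P_N|=1$,
$$\Lambda=\sum_{k=1}^N\big(|P_{k-1}|^2-|P_k|^2\big)\|y^k-x^0\|^2\le(|P_0|^2-1)R^2=R^2\cot^2N\delta.$$
Theorem 2.1 completes the proof. ∎

*Notes.* 1. We have $\cot^2N\delta_N=\sec^{2N}\delta_N-1$ and $N\delta_N\to\pi/2$. The bound is therefore asymptotic to $\pi^2MR^2/(8N)$.

2. For $N=2$ we have $\tan\delta_2=1/2$, and the method is as follows. Let $y^1$ minimize $(f'(x^0),\cdot)$ on $Q$, and put $\xi=x^0+\frac58(y^1-x^0)$. Let $y^2$ minimize $(f'(x^0)+4f'(\xi),\cdot)$ on $Q$. Then $\hat x=(y^1+y^2)/2$ has error at most $9MR^2/32$.

## 5. Lower bounds

We use the resisting oracle of Nemirovski and Yudin [14], with a set that discloses at most one new vertex per call, as in [3, 4, 15]. The gain over the earlier bounds comes from replacing the regular simplex by a slightly deformed one.

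**Theorem 5.1**

Let $N\ge1$ and $\dim E\ge2N+1$. The worst-case error of every $N$-step method, in the sense of Section 1, is at least

(1) $\dfrac{\pi^2MD^2}{16(N+1)}$ on the class with $\operatorname{diam}Q\le D$;

(2) $\frac12MR^2\cot^2(N\delta_N)$ on the class with $\|x-x^0\|\le R$ on $Q$.

*Proof.* By translation and scaling we take $x^0=0$, $M=1$, and $D=1$ or $R=1$.

Let $s_0,\dots,s_{N-1}$ and $b_1,\dots,b_N$ be positive numbers. Put
$$\beta_k=b_k\Big(1-\frac{s_{k-1}}{s_k}\Big)\quad(1\le k<N),\qquad\frac1T=\sum_{k=1}^N\frac{s_0^2}{s_{k-1}^2b_k^2}.$$
For orthonormal vectors $e_1,\dots,e_N$ define
$$Y_0=0,\qquad Y_k=\sum_{j<k}\beta_je_j+b_ke_k,\qquad Y_*=\sum_{j<N}\beta_je_j.$$
Suppose that these points have mutual distances at most $1$ in case (1), or norms at most $1$ in case (2). We first show that the worst-case error is then at least
$$\tfrac12\big(T-\|Y_*\|^2\big). \tag{5.1}$$

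Fix a unit vector $e_0$ and a number $0<\varepsilon<1$. Let
$$f(x)=\tfrac12\|x\|^2+T\big(1+(e_0,x)/\varepsilon\big),$$
and put $z^0=0$ and $z^k=\sqrt{1-\varepsilon^2}\,Y_k-\varepsilon e_0$ for $k=1,\dots,N,*$.

The $e_k$ are chosen during the run. When the method names $p^k$, we choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1},p^1,\dots,p^k$. We then return a minimum point of $(p^k,\cdot)$ among $z^0,\dots,z^k$.

Since $e_l\perp p^k$ for $l\ge k$, the functional $(p^k,\cdot)$ takes the same value at $z^k,\dots,z^N,z^*$. The answers are therefore admissible for both sets
$$Q'=\operatorname{conv}\{z^0,\dots,z^N\},\qquad Q=\operatorname{conv}\{z^0,\dots,z^N,z^*\}.$$
Both sets belong to the class. The method gives the same output for both, so $\hat x=\sum_{k=0}^Nw_kz^k$ for some convex weights $w_k$.

Let $q=\sum_k\frac{s_0}{s_{k-1}b_k}e_k$, so that $\|q\|^2=1/T$. For $k\ge1$,
$$(q,Y_k)=\sum_{j<k}\Big(\frac{s_0}{s_{j-1}}-\frac{s_0}{s_j}\Big)+\frac{s_0}{s_{k-1}}=1.$$
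Hence $\|\sum w_kY_k\|^2\ge T(1-w_0)^2$, and
$$f(\hat x)\ge\tfrac12(1-\varepsilon^2)T(1-w_0)^2+Tw_0\ge\tfrac12(1-\varepsilon^2)T.$$
On $Q$ we have $f^*\le f(z^*)=\frac12(1-\varepsilon^2)\|Y_*\|^2+\frac12\varepsilon^2$. Letting $\varepsilon\to0$ proves (5.1).

For (1), put
$$\delta=\frac\pi{2N+2},\qquad s_k=\sin(k+1)\delta\quad(0\le k\le N),\qquad C=\frac1{2\cos\delta},\qquad b_k^2=\frac{Cs_k}{s_{k-1}}.$$
Then $b_1=1$. For $1\le k<N$, the identity $C(s_{k-1}+s_{k+1})=s_k$ gives
$$(b_k-\beta_k)^2+b_{k+1}^2=1,\qquad\beta_k^2+b_{k+1}^2-b_k^2=1-\sec\delta.$$
The first expression is $\|Y_{k+1}-Y_k\|^2$. The second is $\|Y_{k+1}-Y_j\|^2-\|Y_k-Y_j\|^2$ for any $j<k$. Thus
$$\|Y_k-Y_j\|^2=1-(k-j-1)(\sec\delta-1)\le1\qquad(0\le j<k\le N).$$
The point $Y_*$ is the projection of $Y_N$ on a subspace containing $Y_0,\dots,Y_{N-1}$, and $\|Y_*-Y_N\|=b_N\le\|Y_N\|$. So all mutual distances are at most $1$.

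Since $\sin\delta/(s_{k-1}s_k)=\cot k\delta-\cot(k+1)\delta$, we find $T=C/\cos\delta=b_N^2$. Using $\|Y_*\|^2=\|Y_N\|^2-b_N^2$, we obtain
$$T-\|Y_*\|^2=\tan^2\delta+(N-1)(\sec\delta-1)\ge\frac{(N+1)\delta^2}2=\frac{\pi^2}{8(N+1)}.$$
With (5.1), this proves (1).

For (2), let $\delta=\delta_N$, $\psi_k=(N-k)\delta$ and $t_k=\cos\psi_k$. Put
$$s_k=t_k\sec^{N-k}\delta,\qquad b_1=1,\qquad b_{k+1}^2=b_k^2-\beta_k^2.$$
Here $\beta_k/b_k=\tan\psi_k\tan\delta$, so
$$\frac{b_{k+1}^2}{b_k^2}=\frac{t_{k-1}t_{k+1}}{t_k^2\cos^2\delta}>0.$$
The $b_k$ are thus well defined, $\|Y_k\|=1$ for $1\le k\le N$, and $\|Y_*\|^2=1-b_N^2$. By induction,
$$s_{k-1}^2b_k^2=s_0^2\,\frac{t_{k-1}t_k}{t_0t_1}.$$
We have $\sin\delta/(t_{k-1}t_k)=\tan\psi_{k-1}-\tan\psi_k$ and $s_{N-1}=1$. By (4.1), also $s_0=\cot\psi_0$. Therefore
$$T=\frac{\sin\delta}{t_1\sin\psi_0},\qquad b_N^2=\frac{\cos\psi_0\cos\delta}{t_1\sin^2\psi_0}.$$
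Since $t_1=\cos(\psi_0-\delta)$,
$$T-\|Y_*\|^2=T+b_N^2-1=\frac1{\sin^2\psi_0}-1=\cot^2N\delta.$$
With (5.1), this proves (2). ∎

*Notes.* 1. In infinite-dimensional $E$, let $N(\varepsilon)$ be the least number of linear minimizations that guarantees accuracy $\varepsilon$ on the class with $\operatorname{diam}Q\le D$. Theorems 3.1 and 5.1 give
$$\frac{\pi^2MD^2}{16\varepsilon}-1\le N(\varepsilon)<\frac{\pi^2MD^2}{16\varepsilon}+3.$$

2. The bounds in Theorems 4.1 and 5.1(2) coincide for every $N$. On that class, complete knowledge of $f$ gives no worst-case advantage over one gradient per step.

## 6. Comparison with the classical method

The method of [2] takes a minimum point $\bar x^k$ of $(f'(x^k),\cdot)$ on $Q$ and puts
$$x^{k+1}=x^k+\alpha_k(\bar x^k-x^k),\qquad\alpha_k=\min\Big\{1,\ \gamma_k\frac{(f'(x^k),x^k-\bar x^k)}{\|x^k-\bar x^k\|^2}\Big\}. \tag{6.1}$$

**Theorem 6.1**

Fix $\varepsilon_1>0$, and let the $\gamma_k$ be prescribed numbers with $\varepsilon_1\le M\gamma_k\le2$. If $\dim E\ge N+2$, the worst-case error of (6.1) after $N$ steps on the class with $\operatorname{diam}Q\le D$ is at least $(1-o(1))MD^2/N$ as $N\to\infty$.

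*Proof.* Take $M=1$ and $N$ large. We work with points $(t,z)\in\mathbb R\times\mathbb R^{N+1}$, where the second factor has the standard basis $e_0,\dots,e_N$. Put
$$f(t,z)=t+\tfrac12\|z\|^2,\qquad r=N^{-2/3},\qquad q_0=N^{-5/6},\qquad z^0=re_0.$$
We construct points $x^k=(q_k-r^2,z^k)$ such that $z^k$ is a non-negative combination of $e_0,\dots,e_k$ and
$$\|z^k\|=r,\qquad0<q_k\le q_0,\qquad\frac1{q_k}\le\frac1{q_0}+\frac k{2-q_0}. \tag{6.2}$$
In particular, $q_k\ge1/N$ for $k\le N$.

Given $x^k$, choose by continuity $\alpha_k\in(0,2q_k]$ with
$$\alpha_k\big(1+(q_k-\alpha_k/2)^2\big)=\gamma_kq_k.$$
Then $\alpha_k\ge\varepsilon_1/(2N)$ and $\alpha_k/(2r)\le N^{-1/6}$. Put
$$C_k=\frac{\alpha_k}{2r^2}-1\ge0,\qquad b_k=\sqrt{1-\frac{\alpha_k^2}{4r^2}},\qquad\bar x^k=(C_kr^2,\ b_ke_{k+1}-C_kz^k).$$
Direct substitution gives
$$(f'(x^k),\bar x^k)=0,\qquad(f'(x^k),x^k)=q_k,\qquad\|x^k-\bar x^k\|^2=1+(q_k-\alpha_k/2)^2.$$
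Thus $\alpha_k$ is the step prescribed by (6.1), and the next point has
$$z^{k+1}=\Big(1-\frac{\alpha_k^2}{2r^2}\Big)z^k+\alpha_kb_ke_{k+1},\qquad q_{k+1}=q_k-\alpha_kq_k+\frac{\alpha_k^2}2.$$
The coordinates of $z^{k+1}$ are non-negative, $\|z^{k+1}\|=r$, and $q_k-q_k^2/2\le q_{k+1}\le q_k$. Hence (6.2) holds for $k+1$.

Let $Q=\operatorname{conv}\{0,x^0,\bar x^0,\dots,\bar x^{N-1}\}$. The functional $(f'(x^k),\cdot)$ is non-negative at $0$ and at $x^0$. Its value at $\bar x^j$ is
$$C_j\big(r^2-(z^k,z^j)\big)+b_j(z^k,e_{j+1})\ge0.$$
So $\bar x^k$ minimizes it on $Q$, and we have constructed a run of (6.1).

Uniformly in $k$, the point $\bar x^k$ is within $o(1)$ of $(0,e_{k+1})$, and $\|x^0\|=o(1)$. Therefore $(\operatorname{diam}Q)^2\le2+o(1)$. By (6.2),
$$f(x^N)-f^*\ge f(x^N)-f(0)=q_N-\frac{r^2}2\ge\frac{2-o(1)}N.$$
Rescaling gives the assertion for arbitrary $M$ and $D$. ∎

*Note.* The worst-case error of (6.1) thus exceeds that of the method of Theorem 3.1 by a factor that is asymptotically at least $16/\pi^2>1.62$.

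## 7. Remarks on computation

Between steps, method (2.1), (2.2) stores seven vectors: the three components of $Z$, the means $c$, $d$ and $\bar n$, and a partial sum for $\hat x$. Besides the gradient or the linear minimization, a step needs only a fixed number of vector additions and multiplications by scalars. The coefficients depend only on $N$ and $J$. Neither $D$, nor $R$, nor any value of $f$ is used.

Three features distinguish the method from (6.1) in practice. The number of steps must be fixed beforehand. The points $\xi^i$ may lie outside $Q$, which is why we assume smoothness on all of $E$. Finally, the guarantee concerns the output $\hat x$, and no monotone decrease along the way is asserted. We do not know the best constant when $N$ is not given in advance, or when the norm is not Hilbertian.
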